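# Order-Optimal Over-the-Air Solution of High-Dimensional Convex Programs with Few Private Affine Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—In distributed constrained optimization, a base station minimizes an objective in $D$ variables subject to constraints that only the devices know. Over-the-air computing (AirComp) reduces the cost of an iteration to one $D$-dimensional transmission, but iterative methods repeat this transmission many times. We show that, in high dimension, the entire optimization can cost only a constant factor more than transmitting its solution once. The objective and the domain are public, convex and bounded. The $N$ private constraints are convex and Lipschitz and depend on $m$ linear forms in total, so that $m=N$ for affine constraints. The channel is Gaussian with a fixed signal-to-noise ratio, common randomness and one noiseless feedback bit per use. If $m\le D^{1/5}$ and $\varepsilon\ge\exp(-\exp(D^{1/5}))$, then $O(D\log(1/\varepsilon))$ channel uses bring the optimality gap and the constraint violation below $\varepsilon$ with probability $0.9$. No smoothness, strong convexity or Slater condition is needed. Local computation is not counted. For small $\varepsilon$, the bound is optimal up to a constant among all protocols. For $\varepsilon\le c/N^4$, every scheduled orthogonal protocol needs $\Omega(N)$ times as many channel uses. The method is an interior-point random walk steered by one noisy bit per step, and its analysis rests on the thin-shell theorem for log-concave measures.

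## I. Introduction

Many wireless design problems are convex programs whose constraints belong to the devices. A base station (BS) may choose a transmit covariance, a schedule or a model, while each device alone knows the condition that this choice must meet. Collecting all the constraints is expensive when the decision vector is long.

AirComp exploits the fact that a multiple access channel (MAC) adds the transmitted signals [2]. Mitsiou, Bouzinis, Diamantoulakis, Schober and Karagiannidis [1] observed that this suits constrained optimization, because a primal-dual method needs only the multiplier-weighted sum of the constraint subgradients. Their algorithm, DPD-AirComp, aggregates one such vector per round. Its error bounds decay sublinearly and leave an optimality gap under fading. In simulations it was an order of magnitude faster than time-division multiple access (TDMA).

This raises two questions. How many channel uses does the whole optimization require? How much faster is the best over-the-air protocol than the best orthogonal one? We answer both up to constant factors, at high accuracy, when the private constraints are affine and few relative to the dimension.

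### A. Related Works

Over-the-air convex optimization beyond federated learning was studied in [1], [3], [4]. Information-theoretic limits were obtained in [5], [6] for devices that query stochastic gradient oracles. In those models the oracle noise forces the error to decay polynomially.

Several methods replace a gradient by a few random projections [7], [8], [9]. The convex guarantees in [7], [8] concern smooth unconstrained problems and depend on the Hessian spectrum. They give linear convergence under strong convexity. For simplex-based matrix games, deterministic dimension-free methods need a number of matrix-vector products that is polynomial in $1/\varepsilon$ [10], [11].

The bit complexity of high-accuracy optimization without superposition was studied in [12], [13]. With $m$ affine constraints, a dual cutting-plane method [14] takes on the order of $m\log(1/\varepsilon)$ iterations, up to logarithmic factors, and each needs a full aggregated vector. For linear programs, path following reduces $m$ to $\sqrt m$ [15].

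The closest idea to ours is in [16], where the iterates of a linear program are tracked by sketches and only the coordinates that have moved are updated. That technique uses the coordinate structure of the orthant and loses logarithmic factors. We are not aware of a counterpart for general convex sets or for noisy channels.

### B. Motivation and Contributions

Describing a solution to accuracy $\varepsilon$ takes on the order of $D\log(1/\varepsilon)$ bits. A protocol that meets this limit can afford neither to learn the constraints nor to aggregate a full vector for every trial value of the multipliers. It must make progress with a constant number of bits per step, inside an arbitrary convex set. Our contributions are as follows.

- We give a protocol, entropic-barrier AirComp (EB-AirComp), for public convex objectives and domains with private constraints of total rank $m$. At a fixed signal-to-noise ratio it uses $O(D\log(1/\varepsilon))$ channel uses whenever $\bar m^4\log^2(2m)=O(D)$, where $\bar m=m+\log(D\log(1/\varepsilon))$. No condition number enters the bound.
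- We show that this is order-optimal for small $\varepsilon$. In the same regime, with one affine constraint per device, $D\ge2N$ and $\varepsilon\le c/N^4$, the gain over the best scheduled orthogonal protocol is $\Theta(N)$.
- For fading that is independent over time and known to each transmitter, we retain the accuracy guarantee at a logarithmic extra cost. In particular, there is no residual optimality gap.

We borrow the entropic barrier of Bubeck and Eldan [17] and the thin-shell theorem of Klartag and Lehec [18]. Random steps in a barrier's local metric appear in [19], [20]. Balancing a barrier against the logarithm of the optimality gap goes back to Karmarkar [21]. Modulo aggregation and periodic one-bit measurements follow [2], [22]. The new step is to show that, on every convex body, a one-bit walk can carry out a Newton step in a subspace that no party knows.

### C. Notation

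Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|a\|_\Sigma=(a^\top\Sigma a)^{1/2}$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The scalars $C$ and $c$ are positive universal constants whose values may change.

## II. Problem Statement and AirComp Implementation

Subsection II-A gives the model, II-B a primal-dual reformulation, and II-C the protocol.

### A. Distributed Constrained Optimization

As in [1], a BS and $N$ devices wish to solve

$$\min_{x\in\mathcal X} f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i=1,\dots,N.\tag{1}$$

**Assumption 1.** The set $\mathcal X$ is compact and convex, has nonempty interior, and lies in the unit ball of $\mathbb R^D$. The function $f_0:\mathcal X\to[0,1]$ is convex and continuous. Both are known to all parties. Problem (1) is feasible.

**Assumption 2.** The function $f_i:\mathbb R^D\to\mathbb R$ is convex, $1$-Lipschitz and known only to device $i$. It has rank at most $m_i\ge1$, meaning that $f_i(x)=f_i(\Pi_i^\top\Pi_ix)$ for some $\Pi_i\in\mathbb R^{m_i\times D}$ with orthonormal rows. The numbers $m_i$ are public and the matrices $\Pi_i$ are private.

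Let $m=\sum_i m_i$. An affine constraint has $m_i=1$. Let $x^*$ be a minimizer of (1), with value $f_0^*$. An *$\varepsilon$-solution* is a point $x\in\mathcal X$ with $f_0(x)\le f_0^*+\varepsilon$ and $f_i(x)\le\varepsilon$ for all $i$. Throughout, $0<\varepsilon\le1/4$.

In each channel use the BS receives

$$Y=\sum_{i=1}^N X_i+Z,\qquad |X_i|^2\le P_{\max},\qquad Z\sim\mathcal N(0,\sigma^2).\tag{2}$$

The noise is independent across uses, and $\mathsf{snr}=P_{\max}/\sigma^2$. The downlink is noiseless. A device's input may depend on its constraint, on common randomness and on earlier broadcasts.

A protocol is *orthogonal* if in every channel use only one device may transmit. The BS may choose this device adaptively, and coding is unrestricted.

### B. Primal-Dual Reformulation

Device $i$ keeps a private variable $u_i$ in the set

$$\mathcal U_i=\{u\in\mathbb R^{m_i}:\|u\|\le2,\ f_i(\Pi_i^\top u)\le\varepsilon/2\}.$$

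This set contains the ball of radius $\varepsilon/2$ about $\Pi_ix^*$. For an integer $n\ge D+m+2$ fixed below, define the convex body

$$\mathcal Z=\{(x,t):x\in\mathcal X,\ f_0(x)\le t\le2\}\times[0,2]\times\prod_{i=1}^N\mathcal U_i\times[0,1]^{n-D-m-2}.$$

Its points are written $z=(x,t,s,u_1,\dots,u_N,\dots)$, and the last factor is padding. Let $z^0$ be its centroid, so that $s^0=1$. Put $b_i=\Pi_ix^0-u_i^0$, and note that $\|b_i\|\le3$. Consider

$$\min_{z\in\mathcal Z}\ s+\frac{\varepsilon}{24}t\quad\text{s.t.}\quad\Pi_ix-u_i-sb_i=0,\quad i=1,\dots,N.\tag{3}$$

Write the objective as $\langle\mathbf c,z\rangle$ and the $m$ equations as $Az=0$. Let $\bar A$ be $A$ with $\mathbf c^\top$ appended as a last row. The point $z^0$ is feasible for (3). The optimal value of (3), denoted $\mathrm{OPT}$, is at most $\varepsilon f_0^*/24$.

A dual vector $y\in\mathbb R^n$ determines a primal point and a local metric through

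$$\phi(y)=\log\int_{\mathcal Z}e^{\langle y,\zeta\rangle}d\zeta,\qquad z(y)=\nabla\phi(y),\qquad\Sigma(y)=\nabla^2\phi(y).\tag{4}$$

Here $z(y)$ and $\Sigma(y)$ are the mean and covariance of the density proportional to $e^{\langle y,\zeta\rangle}$ on $\mathcal Z$. The conjugate of $\phi$ is the entropic barrier [17].

Since $\mathcal Z$ is a product, $\Sigma$ is block diagonal. Every party maintains the public blocks of $y$, $z$ and $\Sigma$. Device $i$ also maintains the block of $u_i$.

### C. Over-the-Air Implementation

Call a vector an *aggregate* if it has the form $v=\sum_{i=0}^Nv_i$, where the BS knows $v_0$ and device $i$ knows $v_i$. The rows of $A$ that belong to device $i$ involve only public blocks and its own block. Hence $\bar Az$, $\bar A\Sigma^{1/2}$ and their images under public linear maps are aggregates.

*Probe.* To probe an aggregate $v\in\mathbb R^k$, the parties draw a common $g\sim\mathcal N(0,I_k)$. Device $i$ reduces $\langle v_i,g\rangle$ modulo $2\pi$ to $[-\pi,\pi)$, multiplies it by $\sqrt{P_{\max}}/\pi$, and sends the result $\lceil1/\mathsf{snr}\rceil$ times.

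The BS averages, rescales and adds $\langle v_0,g\rangle$. It also adds independent Gaussian noise to bring the noise variance to exactly $\pi^2$. It thus obtains
$$\vartheta\equiv\langle v,g\rangle+\mathcal N(0,\pi^2)\pmod{2\pi},$$
and it broadcasts a random sign $S$ with mean $\sin\vartheta$. With $q=e^{-\pi^2/2}$, Gaussian integration gives

$$\mathbb E[S\mid g]=q\sin\langle v,g\rangle,\qquad\mathbb E[Sg]=q\,e^{-\|v\|^2/2}v.\tag{5}$$

The power constraint holds however large the shares $v_i$ are. All communication in the protocol consists of probes.

*Parameters.* Let $\beta$ be a small universal constant, and let $C_1$ be a large universal constant chosen after $\beta$. Set

$$\begin{gathered}\eta=\beta^3,\qquad\alpha=q\beta\eta,\qquad\bar m=m+\log(D\log(1/\varepsilon)),\qquad\ell=\lceil C_1\bar m\rceil,\\ B=\lceil C_1(\sqrt D+\bar m)\rceil,\qquad n=B^2,\\ \delta=\varepsilon^2/96,\qquad L=\log(4/\delta),\qquad J=\lceil200BL/\alpha^2\rceil.\end{gathered}$$

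*Refine$(v,\nu,\nu')$.* This routine estimates an aggregate $v\in\mathbb R^k$ of norm at most $\nu$ to within $\nu'$. Probe $v/(2\nu)$ a number $p=\lceil C(k+\ell)\rceil$ of times and form
$$\hat v=\frac{2\nu}{qp}\sum_{l=1}^pS_lg_l.$$
Repeat with $v-\hat v$ and $\nu/2$ in place of $v$ and $\nu$, until $\nu\le\nu'$. Return the sum of the estimates, which is public.

*Calibrate$(\chi)$.* The parties maintain a public lower triangular matrix $M$ of order $m+1$ with positive diagonal. Let $W=M\bar A$. Denote its first $m$ rows by $W_1$ and its last row by $w^\top$.

Draw an $n\times p$ standard Gaussian matrix $G$ with $p=\lceil C\ell\rceil$, and let $V=W\Sigma^{1/2}G/\sqrt p$. Viewing $V$ as a vector, compute
$$\hat V=\text{Refine}(V,\ 2\chi\sqrt{m+1},\ 10^{-3}/\chi).$$
Take the Cholesky factorization $\hat V\hat V^\top=QQ^\top$ and replace $M$ by $Q^{-1}M$. If $\hat V\hat V^\top$ is singular, leave $M$ unchanged.

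Finally, for $g\in\mathbb R^n$, let $\xi(g)$ be the projection of $g/\sqrt n$ onto the ball of radius $2$.

**Algorithm 1 (EB-AirComp).**

1. Set $y=0$, $z=z(0)$, $\Sigma=\Sigma(0)$ and $M=I$. Run Calibrate$(80m^2/\varepsilon)$.
2. In each round $j=0,\dots,J-1$:
   - Compute $\hat r=\text{Refine}(W_1z,\alpha,\alpha/100)$.
   - Set the public multipliers $\lambda=M^\top(\hat r/\alpha,1)$. Let $d=\bar A^\top\lambda$, which is never transmitted.
   - Repeat $B$ times: probe $\beta\Sigma^{1/2}d$ to obtain $(g,S)$, set $y\leftarrow y-\eta S\,\Sigma^{-1/2}\xi(g)$, and update $z$ and $\Sigma$ by (4).
   - Run Calibrate$(2)$.
3. Freeze $\Sigma$ and $M$. For $l=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, with $\alpha_l=2^{-l}\alpha$:
   - Compute $\hat r=\text{Refine}(W_1z,\alpha_l,\alpha_l/10)$.
   - Compute $\hat v=\text{Refine}(\Sigma^{1/2}W_1^\top\hat r,2\alpha_l,\alpha_l/10)$.
   - Set $z\leftarrow z-\Sigma^{1/2}\hat v$.
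4. Output the $x$-block of $z$.

## III. Convergence Analysis

We first state the guarantee for Algorithm 1 and then the matching lower bounds.

**Theorem 1.** *Under Assumptions 1 and 2, EB-AirComp returns an $\varepsilon$-solution with probability at least $0.9$ after*

$$T\le C\left\lceil\frac1{\mathsf{snr}}\right\rceil\Big(D+(\sqrt D+\bar m)\,m\bar m\log(2m)\Big)\log\frac1\varepsilon\tag{6}$$

*uses of channel (2). The BS broadcasts at most $T$ bits.*

*Proof:* See Appendix A.

**Corollary 1.** *Replace (2) by $Y=\sum_ih_iX_i+Z$. Suppose the real gains are independent across channel uses and independent of the other randomness. Suppose also that $\Pr\{|h_i|\ge1\}\ge1/2$ and that device $i$ knows its current gain. Then, under Assumptions 1 and 2, an $\varepsilon$-solution is obtained with probability at least $0.85$ in $O(T\log(2NT))$ uses, with $T$ as in Theorem 1.*

*Proof:* See Appendix B.

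**Theorem 2.** *Suppose a protocol with $T$ uses of (2) returns an $\varepsilon$-solution with probability at least $2/3$ on every instance that has affine constraints and satisfies Assumptions 1 and 2. The following bounds hold even with unlimited feedback.*

*(a) If $D\ge2$ and $\varepsilon\le c$, then*
$$T\ge\frac{c\,D\log(1/\varepsilon)}{\log(1+\mathsf{snr})}.$$

*(b) If the protocol is orthogonal, $D\ge2N$ and $\varepsilon\le c/N^4$, then*
$$T\ge\frac{c\,ND\log(1/\varepsilon)}{\log(1+\mathsf{snr})}.$$

*Proof:* See Appendix C.

**Corollary 2.** *Fix $\mathsf{snr}$ and require success probability $2/3$. Suppose $\bar m^4\log^2(2m)=O(D)$, which holds for example if $m\le D^{1/5}$ and $\varepsilon\ge\exp(-\exp(D^{1/5}))$. If $D\ge2$ and $\varepsilon\le c$, the least number of channel uses that suffices for all instances is*

$$\Theta\big(D\log(1/\varepsilon)\big).$$

*If, in addition, every device has one affine constraint, $D\ge2N$ and $\varepsilon\le c/N^4$, then the least number for orthogonal protocols is $\Theta(ND\log(1/\varepsilon))$.*

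*Proof:* See Appendix C.

**Remark 1.** The instance behind Theorem 2(a) has only one device with private information. Thus, in the regime of Corollary 2, distributing constraints over $N$ devices costs only a constant factor more than using a single link.

**Remark 2.** The $\sqrt n$ steps of a round are nearly random and each has constant length in the local metric. Standard interior-point estimates control the metric for only a constant number of such steps. The thin-shell theorem shows that the metric, restricted to the row space of $\bar A$, is stable for the whole round. The multipliers therefore need to be recomputed only once every $\sqrt n$ steps.

## IV. Application of EB-AirComp in Practical Use Cases

We give two applications at fixed $\mathsf{snr}$.

### A. Transmit Covariance Design

A transmitter chooses a real positive semidefinite $K\times K$ matrix $X$ of trace at most one, so $D=K(K+1)/2$. The public convex cost may be, for example, the power $\operatorname{tr}X$. Device $i$ knows its channel covariance $H_i$, normalized in Frobenius norm. It requires either $\operatorname{tr}(H_iX)\ge\gamma_i$ for service or $\operatorname{tr}(H_iX)\le\gamma_i$ for protection from interference.

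Here $m=N$. If the program is feasible and $K\ge\bar m^2\log(2N)$, Theorem 1 solves it in $O(K^2\log(1/\varepsilon))$ channel uses. This is the order of the cost of reporting just one of the $N$ covariance matrices.

### B. Learning with More Features than Samples

Suppose the devices hold at most $D^{1/5}$ samples in total, with at least one each. Device $i$ has a convex, $1$-Lipschitz loss $F_i(x)$ that depends on $x$ through the linear predictions on its samples. The goal is to minimize $f_0+\frac1N\sum_iF_i$ over $\mathcal X$, where the regularizer and the domain satisfy Assumption 1.

Introduce variables $e_i\in[-1,1]$ and private constraints $F_i(x)-F_i(0)\le e_i$. Each constraint has rank at most one more than the number of samples on its device. Rescaling by factors $O(\sqrt N)$ gives an instance of (1). Thus $O(D\log(N/\varepsilon))$ channel uses suffice for accuracy $\varepsilon\ge\exp(-\exp(D^{1/5}))$, including for nonsmooth losses and regularizers.

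## V. Performance Comparison and Discussion

The table summarizes the worst-case costs for one affine constraint per device, under all the conditions of Corollary 2.

| Setting | Channel uses |
|---|---|
| One device with private information | $\Theta(D\log(1/\varepsilon))$ |
| $N$ devices, best orthogonal protocol | $\Theta(ND\log(1/\varepsilon))$ |
| $N$ devices, EB-AirComp | $\Theta(D\log(1/\varepsilon))$ |

These results concern communication only. The protocol evaluates (4) exactly, and we do not bound the computation this requires. It also needs feedback after every step of the walk and exact compensation of the channel gains. The constants are large and have not been optimized.

We do not claim that the threshold $D\approx m^4$ is sharp. Bound (6) does not improve on uploading the affine constraints when $m$ is comparable to $D$. In particular, the smart grid example of [1], where $D$ is proportional to $N$, lies outside the optimal regime.

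## VI. Conclusion

For a public convex objective and domain with few private constraints of low rank, over-the-air optimization needs only the order of channel uses required to transmit the solution. For affine constraints in the regime of Corollary 2, the acceleration over orthogonal access is proportional to the number of devices. The optimal dependence on $m$ outside this regime remains open.

## Appendix A: Proof of Theorem 1

We use Gaussian concentration, the Gaussian Poincaré inequality, and standard bounds for sub-Gaussian sums and martingales, nets and Gaussian matrices; see, e.g., [23]. We also use three geometric facts.

**(G1)** The third central moment of a real log-concave variable is at most twice the cube of its standard deviation [17]. Hence $\phi$ is self-concordant. By [24, Theorem 2.1.1], if $\rho=\|v\|_{\Sigma(y)}<1$, then

$$(1-\rho)^2\Sigma(y)\preceq\Sigma(y+v)\preceq(1-\rho)^{-2}\Sigma(y).\tag{7}$$

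For $\|a\|_{\Sigma(y)}=1$ and $\tau\ge0$, self-concordance also gives $\frac{d^2}{d\tau^2}\phi(y+\tau a)\ge(1+\tau)^{-2}$. Integration yields $\max_{\zeta\in\mathcal Z}\langle a,\zeta-z(y)\rangle\ge1$. Therefore

$$\|\zeta-z(y)\|_{\Sigma(y)^{-1}}\le1\quad\Longrightarrow\quad\zeta\in\mathcal Z.\tag{8}$$

**(G2)** If $U\in\mathbb R^n$ is log-concave with mean zero and identity covariance, then $\mathbb E(\|U\|^2-n)^2\le Cn$ [18, Theorem 1.1].

**(G3)** In every direction, a convex body in $\mathbb R^k$ lies within $k+1$ standard deviations of its centroid, where the standard deviation is that of its uniform measure [25].

We first prove four lemmas.

**Lemma 1.** *If $\|v\|\le\nu$ and $\nu'<\nu$, then Refine$(v,\nu,\nu')$ has error at most $\nu'$, except with probability $\lceil\log_2(\nu/\nu')\rceil e^{-\ell}$. It uses $O((k+\ell)\log(2\nu/\nu'))$ probes.*

*Proof:* Consider one stage. By (5), $\mathbb E\hat v=e^{-\|v\|^2/(8\nu^2)}v$, which is within $\nu/8$ of $v$. For a unit vector $a$, the variables $S_l\langle a,g_l\rangle$ are independent and have the absolute values of standard Gaussians. A union bound over a $1/2$-net of size $5^k$ gives
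$$\|\hat v-\mathbb E\hat v\|\le C\nu\sqrt{(k+\ell)/p}\le3\nu/8,$$
except with probability $e^{-\ell}$. Thus each successful stage halves the bound on the error. ∎

**Lemma 2.** *Suppose the $m+1$ singular values of $W\Sigma^{1/2}$ lie in $[1/\chi,\chi]$, where $\chi\ge2$. Then Calibrate$(\chi)$ uses $O(m\ell\log(m\chi))$ probes. Except with probability $C\log(m\chi)e^{-\ell}$, the new $W$ satisfies*

$$\|W\Sigma W^\top-I\|\le1/100.\tag{9}$$

*Proof:* Let $F=W\Sigma^{1/2}$ before the update. By the singular value bounds for Gaussian matrices, except with probability $e^{-\ell}$ the ratio $\|V^\top a\|/\|F^\top a\|$ is within $10^{-3}$ of one for all $a\ne0$. The Frobenius norm of $V$ is then at most $2\chi\sqrt{m+1}$, so Lemma 1 applies.

Consequently, $\|\hat V^\top a\|/\|F^\top a\|$ is within $2\cdot10^{-3}$ of one. The eigenvalues of $Q^{-1}FF^\top Q^{-\top}$ therefore lie in $[1.002^{-2},0.998^{-2}]$, which gives (9). ∎

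For the next lemma, fix $y$ and let $\zeta$ have the density associated with (4). Put $U=\Sigma^{-1/2}(\zeta-z)$ and $\Lambda(\tau)=\log\mathbb Ee^{\langle\tau,U\rangle}$. If $y'=y+\Sigma^{-1/2}\tau$, then

$$z(y')-z=\Sigma^{1/2}\nabla\Lambda(\tau),\qquad\Sigma(y')=\Sigma^{1/2}\nabla^2\Lambda(\tau)\Sigma^{1/2}.\tag{10}$$

For $\|\tau\|\le1/4$, (7) gives

$$\|\nabla^2\Lambda(\tau)-I\|\le4\|\tau\|,\qquad\|\nabla\Lambda(\tau)\|\le2\|\tau\|,\qquad0\le\Lambda(\tau)\le\|\tau\|^2.\tag{11}$$

**Lemma 3 (one step).** *Let $e$ be a unit vector, $\eta\le1/48$ and $\xi=\xi(g)$. Let $S$ be any random sign, possibly dependent on $g$. For $\tau=-\eta S\xi$, define*
$$R_1=\langle e,\nabla\Lambda(\tau)-\tau\rangle,\qquad R_2=e^\top\nabla^2\Lambda(\tau)e-1.$$
*Then $\|R_1\|_{\psi_2}\le C\eta^2/\sqrt n$ and $\|R_2\|_{\psi_2}\le C\eta/\sqrt n$, with $C$ independent of $\eta$.*

*Proof:* Each $|R_i|$ is at most the sum of its values at $\eta\xi$ and $-\eta\xi$. By symmetry, it suffices to treat $\tau=\eta\xi$.

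The map $g\mapsto\xi$ is $n^{-1/2}$-Lipschitz. By (11), $R_1$ is an $8\eta^2/\sqrt n$-Lipschitz function of $g$. By (7), applied at each point of the ball $\|\tau\|\le2\eta$, $R_2$ is $6\eta/\sqrt n$-Lipschitz in $g$. Gaussian concentration bounds the centered variables, so it remains to bound the means. We average over directions, as in proofs of the central limit theorem for convex bodies [26].

Let $P(U)$ be either $\langle e,U\rangle$ or $\langle e,U\rangle^2-1$. Then $\mathbb EP=0$. Also $\mathbb EP^6\le C$, because $\Lambda(\pm e/4)\le1/16$. Define
$$H(\tau)=e^{-\Lambda(\tau)}\,\mathbb E[P(U)e^{\langle\tau,U\rangle}].$$
In the two cases, respectively,
$$H=\langle e,\nabla\Lambda\rangle\qquad\text{and}\qquad H=e^\top\nabla^2\Lambda e-1+\langle e,\nabla\Lambda\rangle^2.$$

On the ball $\|\tau\|\le2\eta$, the function $H$ is $C$-Lipschitz and $e^\Lambda$ is $C\eta$-Lipschitz. By the Poincaré inequality, the covariance of $H(\eta\xi)$ and $e^{\Lambda(\eta\xi)}$ is at most $C\eta^3/n$ in absolute value. Since $e^\Lambda\ge1$,

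$$|\mathbb EH(\eta\xi)|\le\big|\mathbb E[H(\eta\xi)e^{\Lambda(\eta\xi)}]\big|+C\eta^3/n.\tag{12}$$

Take $U$ independent of $\xi$. Rotation invariance of $\xi$ and $\mathbb EP=0$ give

$$\mathbb E[H(\eta\xi)e^{\Lambda(\eta\xi)}]=\mathbb E\Big[P(U)\big(\cosh(\eta\|U\|\xi_1)-\cosh(\eta\sqrt n\,\xi_1)\big)\Big].$$

Use $|\cosh a-\cosh b|\le\frac12|a^2-b^2|(\cosh a+\cosh b)$ and Hölder's inequality with exponents $2,6,6,6$. The absolute value of the last expectation is then at most

$$\frac{\eta^2}{2}\,\big\|\|U\|^2-n\big\|_{L^2}\,\|P\|_{L^6}\,\|\xi_1^2\|_{L^6}\,\big\|\cosh(\eta\|U\|\xi_1)+\cosh(\eta\sqrt n\,\xi_1)\big\|_{L^6}.$$

The first norm is at most $C\sqrt n$ by (G2). The third is at most $C/n$ because $|\xi_1|\le|g_1|/\sqrt n$. The fourth is bounded by a constant, because $\cosh^6a\le\cosh6a$ and
$$\mathbb E\cosh(6\eta\|U\|\xi_1)=\mathbb Ee^{\Lambda(6\eta\xi)}\le e^{1/16},\qquad\mathbb E\cosh(6\eta\sqrt n\,\xi_1)\le e^{18\eta^2}.$$

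Thus (12) gives $|\mathbb EH(\eta\xi)|\le C\eta^2/\sqrt n$ in both cases. Since $\mathbb E\xi=0$, the first case proves the bound on $R_1$. That bound implies $\mathbb E\langle e,\nabla\Lambda(\eta\xi)\rangle^2\le C\eta^2/n$. The second case now gives $|\mathbb ER_2|\le C\eta^2/\sqrt n$. ∎

**Lemma 4 (one round).** *Let $\beta$ be a sufficiently small universal constant, and let $n$ be sufficiently large. Denote the states within a round by $y_k,z_k,\Sigma_k$, $0\le k\le B$, and write $\|a\|_k=\|a\|_{\Sigma_k}$. Suppose $\|d\|_0\le2$. Except with probability $C^me^{-cB}$, every $a$ in the row space of $\bar A$ satisfies*

$$\tfrac12\|a\|_0^2\le\|a\|_k^2\le2\|a\|_0^2,\qquad|\langle a,z_k-z_0\rangle|\le\tfrac14\|a\|_0\qquad(0\le k\le B),\tag{13}$$

$$|\langle a,z_B-z_0+\alpha\Sigma_0d\rangle|\le\frac\alpha{100}\|a\|_0.\tag{14}$$

*Moreover, whenever (13) holds at step $k<B$,*

$$\mathbb E[y_{k+1}-y_k\mid\text{past}]=-\kappa_k\frac\alpha Bd\qquad\text{for some }\kappa_k\in[1/2,2].\tag{15}$$

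*Proof:* In this proof $C$ does not depend on $\beta$. Fix $a$ with $\|a\|_0=1$, and let $e_k=\Sigma_k^{1/2}a/\|a\|_k$. By (10),

$$\begin{aligned}\|a\|_{k+1}^2&=\|a\|_k^2(1+R_{2,k}),\\ \langle a,z_{k+1}-z_k\rangle&=\|a\|_k\big(-\eta S_k\langle e_k,\xi_k\rangle+R_{1,k}\big),\end{aligned}\tag{16}$$

where Lemma 3 applies conditionally on the past.

If $\|R\|_{\psi_2}\le\nu$, then $\mathbb Ee^{|R|/\nu}\le e$. Hence, for $B$ successive variables with this conditional bound, the sum of absolute values exceeds $2B\nu$ with probability at most $e^{-B}$. Since $B=\sqrt n$, except with probability $3e^{-B}$,

$$\sum_k|R_{1,k}|\le C\eta^2,\qquad\sum_k|R_{2,k}|\le C\eta,\qquad\sum_k|\langle e_k,\xi_k\rangle|\le C.\tag{17}$$

Apply (16) and (17) to a $1/4$-net of the $\|\cdot\|_0$-unit sphere of the row space. The net has at most $9^{m+1}$ points, and it controls linear and quadratic forms up to a factor of two. We obtain, for all $a,a'$ in the row space and all $k$,

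$$|a^\top(\Sigma_k-\Sigma_0)a'|\le C\eta\|a\|_0\|a'\|_0,\qquad|\langle a,z_k-z_0\rangle|\le C\eta\|a\|_0.\tag{18}$$

This proves (13) for small $\beta$.

The vector probed at step $k$ is $v=\beta\Sigma_k^{1/2}d$. By rotational symmetry about $v$, we have $\mathbb E[S_k\xi_k\mid\text{past}]=q\kappa_kv/\sqrt n$ for a scalar $\kappa_k$. Comparing with (5) and using $|\sin x|\le|x|$ gives
$$\big|\kappa_k-e^{-\|v\|^2/2}\big|\le\mathbb E\big[g_1^2\,\mathbf 1\{\|g\|>2\sqrt n\}\big]\le2e^{-n/4}.$$
Under (13) we have $\|v\|\le3\beta$, so $|\kappa_k-1|\le5\beta^2$ for large $n$. This proves (15).

Now fix $a$ in the net. By (18), the conditional means of the terms $-\eta S_k\|a\|_k\langle e_k,\xi_k\rangle$ sum to
$$-\frac\alpha B\sum_k\kappa_ka^\top\Sigma_kd=-\alpha a^\top\Sigma_0d+O\big(\alpha(\beta^2+\eta)\big).$$
Stop the martingale of the centered terms when $\|a\|_k$ first exceeds $2$. Its increments have conditional sub-Gaussian norm at most $C\eta/B$. Its final value therefore exceeds $\eta^2$ in absolute value with probability at most $2e^{-\eta^2B/C}$. On the event (18), the stopping does not occur.

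Together with (17), this bounds the left side of (14) by
$$C(\alpha\beta^2+\alpha\eta+\eta^2)\le C\beta^2\alpha,$$
where we used $\eta^2=\beta^2\alpha/q$. Extending from the net and fixing $\beta$ small proves (14). ∎

We now prove Theorem 1. Say that a *failure* occurs when the hypothesis of Lemma 1, 2 or 4 holds but its high-probability conclusion is violated. We take $\beta$ small enough that $\alpha\le1/100$.

*1) Initialization.* Let $\lambda=(\lambda',\lambda_0)\in\mathbb R^m\times\mathbb R$ and $\nu=\|\bar A^\top\lambda\|_{\Sigma(0)}$. Each set $\mathcal U_i$ contains a ball of radius $\varepsilon/2$. By (G3), its standard deviation in every direction is at least $\varepsilon/(4m)$. The $u$-blocks of $\bar A^\top\lambda$ equal $-\lambda'$, so $\|\lambda'\|\le4m\nu/\varepsilon$.

On $\mathcal Z$ we have $\|\Pi_ix-u_i-sb_i\|\le9$, and the variable $s$ gives $\|\mathbf c\|_{\Sigma(0)}\ge1/2$. Hence
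$$|\lambda_0|/2\le\nu+9\sqrt m\,\|\lambda'\|,\qquad\nu\le9\sqrt{m+1}\,\|\lambda\|.$$
Thus Lemma 2 applies with $\chi=80m^2/\varepsilon$.

*2) Feasibility and descent.* Let $z^j$ be the state at the start of round $j$. Let $\tilde z^j$ be its projection onto $\ker A$ in the current norm $\|\cdot\|_{\Sigma^{-1}}$, and let $\rho_j$ be the distance between them. Since $M$ is lower triangular, $W_1$ and $A$ have the same kernel. With $r=W_1z^j$,
$$\rho_j^2=r^\top(W_1\Sigma W_1^\top)^{-1}r.$$

We claim that, until a failure, (9) and $\rho_j\le\alpha/10$ hold for $j=0,\dots,J$. They hold initially by part 1 and because $Az^0=0$.

Suppose they hold at the start of round $j$. Then $\|r\|\le\alpha/9$ and $\|\hat r-r\|\le\alpha/100$. Hence $\|(\hat r/\alpha,1)\|\le1.01$, and $d=W^\top(\hat r/\alpha,1)$ satisfies $\|d\|_\Sigma\le2$. By (9) and (14),

$$\big\|W(z^{j+1}-z^j)+(r,\alpha)\big\|\le\alpha/30.\tag{19}$$

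Let $\Sigma'$ be the metric at the end of the round. By (13), the eigenvalues of $W\Sigma'W^\top$ lie in $[0.495,2.02]$. Thus Lemma 2 applies with $\chi=2$ and restores (9). Also, (19) gives $\|W_1z^{j+1}\|\le\alpha/30$ before this recalibration, so $\rho_{j+1}\le\alpha/10$. This proves the claim.

By (8), each $\tilde z^j$ is feasible for (3). Put $\Gamma_j=\langle\mathbf c,\tilde z^j\rangle-\mathrm{OPT}\ge0$, and note that $\Gamma_0\le2$. Let $\theta_j>0$ be the last diagonal entry of $M$ during round $j$. On $\ker A$, the functional $w$ equals $\theta_j\mathbf c$. The last coordinate of (19) therefore gives

$$\theta_j(\Gamma_{j+1}-\Gamma_j)\le-\alpha+\frac\alpha{30}+\|w\|_{\Sigma'}\rho_{j+1}+\|w\|_\Sigma\rho_j\le-\frac\alpha2.\tag{20}$$

*3) Rate of descent.* Let $z^\star$ minimize (3), and set
$$z^\circ=z^\star+\frac\delta4(z^0-z^\star),\qquad\Psi(y)=\phi(y)-\langle y,z^\circ\rangle.$$
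The point $z^\circ$ is feasible and has value at most $\mathrm{OPT}+\delta/2$. It is the centroid of $z^\star+\frac\delta4(\mathcal Z-z^\star)\subseteq\mathcal Z$. Jensen's inequality on this smaller body gives

$$\Psi(y)\ge\Psi(0)-nL\qquad\text{for every }y.\tag{21}$$

Consider a step of round $j$ taken before any failure, with $\Gamma_j>\delta$. Then
$$\langle d,\tilde z^j-z^\circ\rangle=\theta_j\langle\mathbf c,\tilde z^j-z^\circ\rangle\ge\theta_j\Gamma_j/2.$$
By (13) and the bound on $\rho_j$, it follows that $\langle d,z_k-z^\circ\rangle\ge\theta_j\Gamma_j/2-1$. Furthermore,
$$\Psi(y_{k+1})-\Psi(y_k)=\langle y_{k+1}-y_k,z_k-z^\circ\rangle+\Lambda(-\eta S_k\xi_k).$$
Using (11), (15) and $2\alpha/B+4\eta^2\le1$, we obtain

$$\mathbb E[\Psi(y_{k+1})-\Psi(y_k)\mid\text{past}]\le-\frac\alpha{4B}\theta_j\Gamma_j+1.\tag{22}$$

Stop at the first failure, at the first round with $\Gamma_j\le\delta$, or after $J$ rounds. By (7), $y$ is bounded over this finite horizon, so all expectations are finite. Let $\mathcal E$ be the event that no failure occurs through the end of round $J-1$ and that $\Gamma_J>\delta$. Summing (22) up to the stopping time and applying (21) gives

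$$\frac\alpha4\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{j<J}\theta_j\Gamma_j\Big]\le nL+BJ.\tag{23}$$

On $\mathcal E$, (20) implies
$$\sum_{j<J}\frac\alpha{2\theta_j\Gamma_j}\le\log\frac{\Gamma_0}{\Gamma_J}\le L.$$
The Cauchy–Schwarz inequality then gives $\sum_{j<J}\theta_j\Gamma_j\ge\alpha J^2/(2L)$. Substituting this into (23),
$$\Pr(\mathcal E)\le\frac{8L(B^2L+BJ)}{\alpha^2J^2}\le\frac1{20}.$$

*4) Final correction.* Suppose there is no failure and $\Gamma_J\le\delta$. In step 3 of the algorithm, put $F=W_1\Sigma^{1/2}$, so that $\|FF^\top-I\|\le1/100$. If $r=W_1z$ has norm at most $\alpha_l$, both calls to Refine meet their hypotheses. The new residual satisfies
$$\|r-F\hat v\|\le\|r-\hat r\|+\|(I-FF^\top)\hat r\|+\|F\|\,\|F^\top\hat r-\hat v\|\le\alpha_l/2,$$
and $\|\hat v\|\le1.25\alpha_l$.

By induction, the final point $\hat z$ is within local distance $2.5\alpha$ of $z^J$. Its projection $\check z$ onto $\ker A$ is within local distance $1.01\alpha\varepsilon$ of $\hat z$. By (8), the points $\hat z$, $\check z$ and $2\tilde z^J-\check z$ all lie in $\mathcal Z$. The last of these is feasible for (3), so
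$$\langle\mathbf c,\check z\rangle\le\mathrm{OPT}+2\Gamma_J\le\frac\varepsilon{24}f_0^*+\frac{\varepsilon^2}{48}.$$
It follows that $\check t\le f_0^*+\varepsilon/2$ and $\check s\le\varepsilon/16$. Since $\Pi_i\check x=\check u_i+\check sb_i$, we also have $f_i(\check x)\le\varepsilon/2+3\varepsilon/16$.

The $(x,t)$-block of $\Sigma$ is at most $2I$, so $(\hat x,\hat t)$ and $(\check x,\check t)$ are within Euclidean distance $\varepsilon/4$. Hence $\hat x\in\mathcal X$, $f_0(\hat x)\le\hat t\le f_0^*+\varepsilon$ and $f_i(\hat x)\le\varepsilon$.

*5) Failure probability and cost.* The total number of refinement stages, calibrations and rounds is at most
$$C\big(J\log(2m)+\log(m/\varepsilon)\big)\le CC_1e^{2\bar m}.$$
A failure therefore has probability at most $CC_1e^{2\bar m}(e^{-\ell}+C^me^{-cB})$. Since $\ell,B\ge C_1\bar m$, this is at most $1/20$ for large $C_1$. Together with part 3, the success probability is at least $0.9$.

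Each of the $J=O(B\log(1/\varepsilon))$ rounds uses $B+O(m\ell\log(2m))$ probes. Initialization uses $O(m\ell\log(m/\varepsilon))$ probes, and the final correction uses $O(n\log(1/\varepsilon))$. The total is
$$O\big((B^2+Bm\ell\log(2m))\log(1/\varepsilon)\big).$$
Each probe takes $\lceil1/\mathsf{snr}\rceil$ channel uses and one broadcast bit. This proves (6). ∎

## Appendix B: Proof of Corollary 1

Let $R=\lceil2\log(20NT)\rceil$, and replace each use of (2) by $4R$ uses of the fading channel. Device $i$ sends $X_i/h_i$ in the first $R$ of these uses in which $|h_i|\ge1$, and is silent otherwise. This respects the peak power constraint.

The BS adds the $4R$ outputs and divides by $R$. If every device found $R$ suitable uses, the result is $\sum_iX_i$ plus Gaussian noise of variance $4\sigma^2/R\le\sigma^2$. The BS adds independent noise to reproduce (2) exactly.

By Hoeffding's inequality, a given device finds fewer than $R$ suitable uses with probability at most $e^{-R/2}\le1/(20NT)$. A union bound over devices and simulated uses completes the proof. ∎

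## Appendix C: Proofs of Theorem 2 and Corollary 2

We use a cut-set argument. Take $K=1$ for part (a) and $K=N$ for part (b), and put $D'=D-K\ge D/2$. Write $x=(v,s)\in\mathbb R^{D'}\times\mathbb R^K$. Let $a_1,\dots,a_K$ be independent and uniform in the ball of radius $1/(2\sqrt K)$ in $\mathbb R^{D'}$. Define

$$\begin{gathered}\mathcal X=\{\|v\|\le\tfrac12,\ \|s\|\le\tfrac12\},\qquad f_0=\frac12+\frac1{2K}\sum_{i\le K}s_i+\frac14\|v\|^2,\\ f_i=\tfrac12\big(\langle a_i,v\rangle-s_i\big)\quad(i\le K).\end{gathered}$$

Any remaining devices have $f_i\equiv-1$. Assumptions 1 and 2 hold.

Let $\bar a=\frac1K\sum_ia_i$. The point with $v=-\bar a$ and $s_i=\langle a_i,v\rangle$ is feasible and has value $\frac12-\frac14\|\bar a\|^2$. Every point with violation at most $\varepsilon$ satisfies
$$f_0\ge\frac12-\frac14\|\bar a\|^2+\frac14\|v+\bar a\|^2-\varepsilon.$$
Hence the output satisfies $\|\hat v+\bar a\|^2\le8\varepsilon$ with probability at least $2/3$.

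Fix $i\le K$. Let $a_{-i}$ denote the other vectors, and let $\Omega$ denote all the randomness of the protocol. Given $a_{-i}$, the vector $\bar a$ is uniform in a ball of radius $1/(2K^{3/2})$. If $a_i$ were independent of $(Y^T,a_{-i},\Omega)$, the event above would have probability at most
$$(32K^3\varepsilon)^{D'/2}\le\varepsilon^{D'/8},$$
since $\varepsilon\le c/K^4$. Applying data processing for relative entropy to this event gives

$$I(a_i;Y^T\mid a_{-i},\Omega)\ge\frac{D'}{12}\log\frac1\varepsilon-\log2\ge cD\log\frac1\varepsilon.\tag{24}$$

Given $a_{-i}$, $\Omega$ and the past outputs, the inputs of all other devices are known. A channel use therefore contributes at most $\frac12\log(1+\mathsf{snr})$ to the left side of (24). It contributes nothing if device $i$ is not scheduled. If $T_i$ is the number of uses in which device $i$ may transmit, the chain rule gives
$$\tfrac12\,\mathbb E[T_i]\log(1+\mathsf{snr})\ge cD\log(1/\varepsilon).$$
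Part (a) follows from $T_1\le T$. For an orthogonal protocol $\sum_iT_i\le T$, which gives part (b). ∎

The first claim of Corollary 2 follows from Theorems 1 and 2(a). For the second, Theorem 2(b) gives the lower bound, and it remains to give an orthogonal protocol.

Write $f_i(x)=\langle a_i,x\rangle+e_i$. Feasibility gives $e_i\le1$. If $e_i<-1$, the constraint is vacuous on $\mathcal X$ and we may replace $e_i$ by $-1$. By the usual covering bound, $O(D\log(1/\varepsilon))$ bits describe an affine function $\hat f_i$ within $\varepsilon/2$ of $f_i$ on $\mathcal X$.

The devices send these descriptions in turn, using codes of a fixed positive rate with error probability at most $e^{-2D}\le1/(3N)$. The BS minimizes $f_0$ over $\mathcal X$ subject to $\hat f_i\le\varepsilon/2$. With probability at least $2/3$, the result is an $\varepsilon$-solution. ∎
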